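\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A short proof that GNNs generalize bandlimited functions\\ on Euclidean cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Graph Neural Network (GNN) can predict a function at every node of a fine lattice from a small number of samples. Neuman, Wang and Xie showed that, for a bandlimited function on $[-1,1]^d$, accuracy $\varepsilon$ is attained by a ReLU GNN with one filter layer and $O_d((\log\varepsilon^{-1})^d)$ weights, layers and samples. We give a short, elementary proof of their theorem. The remainder formula for Lagrange interpolation supplies the only error estimate, and a telescoping sum shows that a GNN computes the interpolant exactly. The argument needs no sampling theorem, numerical integration or approximate multiplication. It also gives a smaller error and lowers the number of layers to $2\lceil\log_2 d\rceil+2$, whatever the accuracy.
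\end{abstract}

\section{Introduction}\label{sec:intro}

Graph Neural Networks (GNNs) combine the layers of an ordinary Neural Network (NN), applied at each node separately, with linear filters that pass information between nodes. A basic question is how large a GNN must be to recover a smooth function at all nodes from a few of its values. Neuman, Wang and Xie \cite{NWX} studied this question for bandlimited functions on lattices. Their main theorem \cite[Theorem~3.4]{NWX} starts from $(M+1)^d$ uniform samples of a function $f$ of bandwidth $\sigma<M\pi/8$. It produces a ReLU GNN that uses these samples as weights and has $O_d(M^d)$ weights and $O_d(M^d)$ layers, one of which is a filter layer. On a lattice of step $\tau\le1/(5M)$, the error at the nodes in $[-1,1]^d$ is
\begin{equation}\label{old}
O_d\big(M^{5d}e^{-M/32}\|f\|_2\big).
\end{equation}
Thus $O_d((\log\varepsilon^{-1})^d)$ weights give accuracy $\varepsilon$. For comparison, the ReLU NNs constructed in \cite{OSZ} for analytic functions use $O_d((\log\varepsilon^{-1})^{d+1})$ weights.

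The proof in \cite{NWX} is a chain of approximations. First, $f$ is replaced by a Gaussian-regularized Shannon series, and the series is truncated. Each term is then approximated by a continuous convolution with a ReLU. The convolution is discretized by a Newton--Cotes rule of growing order, which calls for estimates on high derivatives and on integrals of factorial polynomials. Finally, the coordinates are combined by the approximate multiplication networks of Yarotsky \cite{Yar}.

We know of no other proof of the theorem. Its first step could be replaced by other estimates for regularized Shannon series, such as \cite[Theorem~5]{LZ}; see also \cite{Qian,KPT}, and \cite{HZ} for the optimal univariate recovery rate. Such a replacement leaves the construction of the network untouched. Neuman and Bramburger \cite{NB} adapted the method of \cite{NWX} to graphons, obtaining two-layer networks with $O(\varepsilon^{-10/9})$ weights for signals on $[0,1]$.

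Our proof has two steps, and only the first incurs an error.
\begin{itemize}
\item We approximate $f$ by Lagrange interpolation at the nearest $M/2$ samples in each coordinate. Under the oversampling already assumed in \cite{NWX}, the textbook remainder formula gives a bound better than \eqref{old}.
\item We realize this interpolant exactly by applying one filter to the shifts of $\min_j\mathrm{ReLU}(x_j)$. The same identity removes the need for both quadrature and multiplication networks.
\end{itemize}

Both steps draw on earlier ideas. Lagrange interpolation of bandlimited functions and of exponentials is classical \cite{RB,TW}. The plan of filtering shifted ReLUs with a second derivative of a reconstruction kernel, and of using the samples as output weights, is due to \cite{NWX}. We use finite differences in place of derivatives. Behind our identity is the fact that a mixed difference of $\min_j\mathrm{ReLU}(x_j)$ is a linear box spline; see Goujon, Campos and Unser \cite[Proposition~4]{GCU}. Computing a minimum by a binary tree of ReLUs is standard \cite{ABMM,HLXZ}. Our contribution is to combine these ideas into an exact realization that is valid on every sufficiently fine lattice. None of these papers is needed to check the proof.

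In \S\ref{sec:prelim} we fix the notation and the network model. The results are stated in \S\ref{sec:results}, compared with those of \cite{NWX} in \S\ref{sec:ram}, and motivated in \S\ref{sec:outline}. The two steps of the proof occupy \S\ref{sec:pf1} and \S\ref{sec:pf2}, and \S\ref{sec:disc} contains closing comments.

\section{Preliminaries}\label{sec:prelim}

We write $\mathbb Z_+$ for the positive integers, $\vec x=(x_1,\dots,x_d)$ for a point of $\mathbb R^d$, and $\vec 1=(1,\dots,1)$. We put $|\vec x|_\infty=\max_j|x_j|$. The ReLU is $\rho(t)=\max\{t,0\}$, the symbol $\chi$ denotes an indicator, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R^d)$. The Fourier transform is $\hat f(\vec w)=\int f(\vec x)e^{-i\vec w\cdot\vec x}\,d\vec x$.

\subsection{Graph Neural Networks}\label{sec:gnn}

We use the layer structure and the weight count of \cite[\S2.1]{NWX}. For a step size $\tau>0$, the node set is
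\[
V_\tau=[-5,5]^d\cap\tau\mathbb Z^d,
\]
and predictions are made on $\mathcal X_\tau=[-1,1]^d\cap\tau\mathbb Z^d$. The input feature of a node is its position, $H_0(\vec x)=\vec x$. A ReLU GNN with $L$ layers computes
\[
H_l(\vec x)=\rho\big(\mathbf W^{(l)}H_{l-1}(\vec x)+b^{(l)}\big),\qquad l=1,\dots,L-1,
\]
with $\rho$ acting componentwise, and outputs $\mathbf W^{(L)}H_{L-1}(\vec x)+b^{(L)}$. In a \emph{filter layer}, the activation is followed by the map
\begin{equation}\label{filter}
H\longmapsto\sum_{\vec y\in V_\tau}\mathbf K(\,\cdot\,,\vec y)\,H(\vec y).
\end{equation}
The kernel $\mathbf K$ is supported on the edges of a proximity graph on $V_\tau$, loops included. The filter constructed in \cite[\S6]{NWX} connects nodes up to distance $4$ apart. For us it suffices to join $\vec x$ and $\vec y$ when $|\vec x-\vec y|_\infty\le2$.

The \emph{number of weights} is the number of nonzero entries of all the $\mathbf W^{(l)}$ and $b^{(l)}$. As in \cite{NWX}, the kernel is fixed independently of the target function, and its entries are not counted as weights.

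\subsection{Bandlimited functions and polynomial interpolation}

Let $B^2_{[-\sigma,\sigma]^d}$ be the space of continuous real functions $f\in L^2(\mathbb R^d)$ with $\hat f$ supported in $[-\sigma,\sigma]^d$. For such $f$, Fourier inversion, the Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{fourier}
f(\vec x)=\frac1{(2\pi)^d}\int_{[-\sigma,\sigma]^d}\hat f(\vec w)e^{i\vec w\cdot\vec x}\,d\vec w,
\qquad
\frac{\|\hat f\|_1}{(2\pi)^d}\le\Big(\frac\sigma\pi\Big)^{d/2}\|f\|_2 .
\end{equation}
The only other result we use is the following consequence of Rolle's theorem \cite[Theorem~3.1.1]{Davis}. Let $g\in C^q(\mathbb R)$ be real, and let $p$ be the polynomial of degree less than $q$ that agrees with $g$ at distinct points $t_1,\dots,t_q$. Then for every $t\in\mathbb R$ there is $\xi\in\mathbb R$ with
\begin{equation}\label{remainder}
g(t)-p(t)=\frac{g^{(q)}(\xi)}{q!}\prod_{k=1}^q(t-t_k).
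\end{equation}

\section{Main results}\label{sec:results}

Throughout, $d\in\mathbb Z_+$, $M\in4\mathbb Z_+$, and
\[
m=M/4,\qquad h=4/M=1/m,\qquad I=\{-M/2,\dots,M/2\}.
\]
For $t\in\mathbb R$, let $N(t)=\mathbb Z\cap(t-m,t+m]$, a set of $2m$ consecutive integers. Define
\begin{equation}\label{Lambda}
\Lambda(t)=\prod_{k\in N(t)\setminus\{0\}}\Big(1-\frac tk\Big)\quad\text{if }0\in N(t),
\qquad \Lambda(t)=0\quad\text{otherwise}.
\end{equation}
This truncation of Euler's product for the sinc function vanishes outside $[-m,m]$. Our reconstruction of $f$ from its samples is
\begin{equation}\label{R}
\mathcal Rf(\vec x)=\sum_{\vec n\in I^d}f(h\vec n)\prod_{j=1}^d\Lambda(x_j/h-n_j).
\end{equation}

\begin{theorem}[Reconstruction by local interpolation]\label{thm:interp}
Let $f\in B^2_{[-\sigma,\sigma]^d}$ with $0<\sigma<M\pi/8$. Then for all $\vec x\in[-1,1]^d$,
\begin{equation}\label{bound}
|f(\vec x)-\mathcal Rf(\vec x)|\le\Big(\frac{4\sigma}\pi\Big)^{d/2}\Big(\frac{2\sigma}M\Big)^{M/2}\|f\|_2\le M^{d/2}e^{-M/9}\|f\|_2 .
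\end{equation}
\end{theorem}

The next statement contains the main theorem of \cite{NWX}.

\begin{theorem}[Generalization by a GNN]\label{thm:main}
Let $f\in B^2_{[-\sigma,\sigma]^d}$ with $0<\sigma<M\pi/8$. There is a ReLU GNN $\Psi_f$ with at most $9d(M+1)^d$ weights and $2\lceil\log_2d\rceil+2$ layers, exactly one of which is a filter layer, such that for every $0<\tau\le2/M$ and every $\vec x\in\mathcal X_\tau$,
\[
\Psi_f(\vec x)=\mathcal Rf(\vec x),\qquad\text{and hence}\qquad
|f(\vec x)-\Psi_f(\vec x)|\le M^{d/2}e^{-M/9}\|f\|_2 .
\]
The output weights are the samples $f(h\vec n)$, $\vec n\in I^d$. All other nonzero entries of the weight matrices are $\pm1$, and the biases lie in $hI$. The weights and biases do not depend on $\tau$. The kernel depends only on $d,M,\tau$, and it is a function of $\vec x-\vec y$ whenever $h/\tau\in\mathbb Z$.
\end{theorem}

In terms of a prescribed accuracy, the result reads as follows.

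\begin{theorem}\label{thm:eps}
Let $f\in B^2_{[-\sigma,\sigma]^d}$, and let $\varepsilon>0$ be small enough in terms of $d$ and $\sigma$. For a suitable $M$, the network $\Psi_f$ has error at most $\varepsilon\|f\|_2$ on $\mathcal X_\tau$ for all $0<\tau\le2/M$, and it uses
\[
O_d\bigg(\Big(\frac{\log\varepsilon^{-1}}{\log\log\varepsilon^{-1}}\Big)^d\bigg)\text{ weights and samples}\qquad\text{and}\qquad 2\lceil\log_2d\rceil+2\text{ layers}.
\]
\end{theorem}

\subsection{Ramifications of the main results}\label{sec:ram}

Theorems~\ref{thm:main} and~\ref{thm:eps} imply Theorems~3.4 and~3.5 of \cite{NWX}, respectively. The bandwidth condition, the samples and the nodes are the same. The error and the depth are smaller, and the range of $\tau$ is larger. The Gaussian sampling theorem and the continuous proxy network of \cite[Theorems~3.1--3.3]{NWX} are intermediate results there, which we neither use nor reprove.

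Since kernel entries are not counted, the two filters should also be compared. The overview in \cite[\S2.1.2]{NWX} describes radial kernels, but the filter constructed in \cite[\S6]{NWX} is more general. It acts along the coordinate axes and contains Newton--Cotes coefficients that vary with both the output node and the feature channel. Its quadrature also requires the sample points to be nodes, that is, $h/\tau\in\mathbb Z$. Our kernel is not radial either: it is the difference of two tensor products of univariate kernels. It is shared by all channels, it is a convolution when $h/\tau\in\mathbb Z$, and it covers the remaining values of $\tau$ as well. We place it in the last hidden layer, whereas \cite{NWX} filters in the first. For $d=1$ the two networks differ only in the kernel.

\subsection{Proof outline}\label{sec:outline}

Theorem~\ref{thm:interp} is proved for a single exponential, whose interpolant factors over the coordinates, and then integrated against $\hat f$.

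For Theorem~\ref{thm:main}, suppose first that $d=1$ and $h/\tau\in\mathbb Z$. On $\tau\mathbb Z$ we have the exact identity
\[
\rho(t+\tau)-2\rho(t)+\rho(t-\tau)=\tau\chi_{\{t=0\}}.
\]
By summation by parts, convolving $\rho(\cdot-hn)$ with the second difference of $\tau^{-1}\Lambda(\cdot/h)$ therefore returns $\Lambda(\cdot/h-n)$. In dimension $d$, the function $\min_j\rho(x_j)$ plays the role of $\rho$: one difference along the diagonal turns it into $\tau$ times the indicator of an orthant, and one more along each axis leaves a point mass. If a sample point is not a node, this mass is spread over the adjacent nodes, so we give the reconstruction kernel the same value at all of them. Lemma~\ref{lem:filter} treats all these cases at once.

\section{Proof of Theorem~\ref{thm:interp}}\label{sec:pf1}

\begin{lemma}\label{lem:exp}
For all $\theta,t\in\mathbb R$,
\[
\Big|e^{i\theta t}-\sum_{n\in\mathbb Z}e^{i\theta n}\Lambda(t-n)\Big|\le(\theta/2)^{2m}.
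\]
\end{lemma}

\begin{proof}
Fix $t$. Since $N(t-n)=N(t)-n$, definition \eqref{Lambda} gives $\Lambda(t-n)=0$ for $n\notin N(t)$, and
\[
\Lambda(t-n)=\prod_{k\in N(t)\setminus\{n\}}\frac{t-k}{n-k}\qquad\text{for }n\in N(t).
\]
These are the Lagrange basis polynomials for the points $N(t)$, evaluated at $t$. Let $E$ be the difference to be estimated, and choose $\alpha\in\mathbb R$ with $e^{i\alpha}E=|E|$. Taking real parts shows that $|E|$ is the interpolation error at $t$ of the real function $\cos(\theta\,\cdot+\alpha)$. By \eqref{remainder},
\[
|E|\le\frac{\theta^{2m}}{(2m)!}\prod_{k\in N(t)}|t-k|.
\]
Put $s=t-\lfloor t\rfloor$ and pair the $l$th point to the left of $t$ with the $l$th point to its right. Then
\[
\prod_{k\in N(t)}|t-k|=\prod_{l=1}^m(l-1+s)(l-s)\le\prod_{l=1}^m\frac{(2l-1)^2}4\le\frac{(2m)!}{4^m}.\qedhere
\]
\end{proof}

Now let $\vec x\in[-1,1]^d$ and $\vec w\in[-\sigma,\sigma]^d$, and put
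\[
z_j=e^{iw_jx_j},\qquad p_j=\sum_{n\in I}e^{iw_jhn}\Lambda(x_j/h-n),\qquad \eta=\Big(\frac{h\sigma}2\Big)^{2m}=\Big(\frac{2\sigma}M\Big)^{M/2}<1.
\]
Since $|x_j/h|\le m$, we have $N(x_j/h)\subset I$. Lemma~\ref{lem:exp} with $\theta=hw_j$ and $t=x_j/h$ thus gives $|p_j-z_j|\le\eta$. As $|z_j|=1$, expanding $\prod_j(z_j+(p_j-z_j))$ yields
\[
\Big|\prod_{j=1}^dz_j-\prod_{j=1}^dp_j\Big|\le(1+\eta)^d-1\le2^d\eta.
\]
Applying \eqref{fourier} at $\vec x$ and at the sample points, we obtain
\[
|f(\vec x)-\mathcal Rf(\vec x)|
=\frac1{(2\pi)^d}\bigg|\int_{[-\sigma,\sigma]^d}\hat f(\vec w)\Big(\prod_{j=1}^dz_j-\prod_{j=1}^dp_j\Big)d\vec w\bigg|
\le2^d\eta\Big(\frac\sigma\pi\Big)^{d/2}\|f\|_2 .
\]
This is the first inequality in \eqref{bound}. The second holds because $4\sigma/\pi<M$, $2\sigma/M<\pi/4$, and $\frac12\log(4/\pi)=0.120\ldots>1/9$. \qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:eps}}\label{sec:pf2}

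\subsection{The filter}

Fix $0<\tau\le2/M=h/2$, so that the intervals $(hn-\tau,hn+\tau)$, $n\in\mathbb Z$, are disjoint. For $t\in\tau\mathbb Z$, let $t^*=hn$ if $t$ lies in the $n$th interval, and let $t^*=t$ if it lies in none. For $s,t\in\tau\mathbb Z$ and $\vec x,\vec y\in\tau\mathbb Z^d$, set
\[
\lambda(s,t)=\Lambda\Big(\frac{s-t^*}h\Big),\qquad
P(\vec x,\vec y)=\prod_{j=1}^d\big(\lambda(x_j,y_j)-\lambda(x_j,y_j+\tau)\big),
\]
and define the kernel
\begin{equation}\label{K}
\mathbf K(\vec x,\vec y)=\frac{P(\vec x,\vec y-\tau\vec1)-P(\vec x,\vec y)}\tau .
\end{equation}
Since $mh=1$ and $|t-t^*|<\tau$, we have $\lambda(s,t)=0$ when $|s-t|\ge1+\tau$. Hence $\mathbf K(\vec x,\vec y)=0$ when $|\vec x-\vec y|_\infty\ge1+2\tau$. As $1+2\tau\le2$, the kernel is supported on the graph of \S\ref{sec:gnn}. If $h/\tau\in\mathbb Z$, then $t^*=t$ for all $t\in\tau\mathbb Z$, so $\mathbf K$ depends only on $\vec x-\vec y$.

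\begin{lemma}\label{lem:filter}
Let $\phi(\vec z)=\min_j\rho(z_j)$. For all $\vec x\in\mathcal X_\tau$ and $\vec n\in\mathbb Z^d$,
\[
\sum_{\vec y\in V_\tau}\mathbf K(\vec x,\vec y)\,\phi(\vec y-h\vec n)=\prod_{j=1}^d\Lambda(x_j/h-n_j).
\]
\end{lemma}

\begin{proof}
From $\phi(\vec z)=\int_0^\infty\prod_j\chi_{\{z_j\ge u\}}\,du$ we get
\begin{equation}\label{diag}
\phi(\vec z+\tau\vec1)-\phi(\vec z)=\int_{-\tau}^0\prod_{j=1}^d\chi_{\{z_j\ge u\}}\,du .
\end{equation}
Because $\mathbf K(\vec x,\cdot)$ vanishes outside $[-3,3]^d$, we may sum over all of $\tau\mathbb Z^d$. Every sum below has finitely many nonzero terms. Shifting the index in the first term of \eqref{K} and then using \eqref{diag}, we find
\begin{align*}
\sum_{\vec y}\mathbf K(\vec x,\vec y)\,\phi(\vec y-h\vec n)
&=\frac1\tau\sum_{\vec y}P(\vec x,\vec y)\big(\phi(\vec y-h\vec n+\tau\vec1)-\phi(\vec y-h\vec n)\big)\\
&=\frac1\tau\int_{-\tau}^0\ \prod_{j=1}^d\ \sum_{\substack{t\in\tau\mathbb Z\\ t\ge hn_j+u}}\big(\lambda(x_j,t)-\lambda(x_j,t+\tau)\big)\,du .
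\end{align*}
The $j$th sum telescopes to $\lambda(x_j,t_j)$, where $t_j$ is the point of $\tau\mathbb Z$ in $[hn_j+u,\,hn_j+u+\tau)$. For $-\tau<u<0$ we have $|t_j-hn_j|<\tau$, so $t_j^*=hn_j$. The integrand is therefore the constant $\prod_j\Lambda(x_j/h-n_j)$.
\end{proof}

\subsection{GNN realization}

The network $\Psi_f$ acts as follows.
\begin{enumerate}
\item \textbf{First layer.} At each node $\vec y$, compute $\rho(y_j-hn)$ for $1\le j\le d$ and $n\in I$. This takes at most $2d(M+1)$ weights, biases included.

\item \textbf{Minimum layers.} For each $\vec n\in I^d$, compute $\phi(\vec y-h\vec n)$, which is the minimum of $d$ of these nonnegative numbers. To do so, take minima in pairs for $\lceil\log_2d\rceil$ rounds of two layers each, using
\[
\min\{a,b\}=\rho\big(\rho(a)-\rho(a-b)\big),\qquad a,b\ge0.
\]
An unpaired number is passed on as $a=\rho(\rho(a))$. There are $d-1$ minima, with five weights each. There are at most $\lceil\log_2d\rceil\le d-1$ unpaired numbers, with two weights each. This takes at most $7(d-1)(M+1)^d$ weights in total, all equal to $\pm1$.

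\item \textbf{Filter.} In the last of the layers above, follow the activation by the filter \eqref{filter} with kernel \eqref{K}. By Lemma~\ref{lem:filter}, channel $\vec n$ now holds $\prod_j\Lambda(x_j/h-n_j)$ at every node $\vec x\in\mathcal X_\tau$.

\item \textbf{Output layer.} Sum the channels with the $(M+1)^d$ weights $f(h\vec n)$.
\end{enumerate}
By \eqref{R}, the output on $\mathcal X_\tau$ is $\mathcal Rf$. There are $2\lceil\log_2d\rceil+2$ layers and at most $9d(M+1)^d$ weights, and $\tau$ enters only through the kernel. Together with Theorem~\ref{thm:interp}, this proves Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Put $\ell=\log\varepsilon^{-1}$ and $M=4\lceil\ell/\log\ell\rceil$. As $\varepsilon\to0$, we have $M\to\infty$ and $\frac M2\log\frac M{2\sigma}=(2+o(1))\ell$. So for small $\varepsilon$ the condition $\sigma<M\pi/8$ holds, and the middle term of \eqref{bound} is at most $\varepsilon\|f\|_2$. Theorem~\ref{thm:main} now gives the claim.
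\end{proof}

\section{Discussion}\label{sec:disc}

The two halves of the proof are independent. Oversampling is used only in \S\ref{sec:pf1}, where our estimate decays as soon as $h\sigma<2$; the hypothesis $h\sigma<\pi/2$ of \cite{NWX} lies within this range. In \S\ref{sec:pf2} we use nothing about $\Lambda$ except its support. Any reconstruction formula of the form \eqref{R} whose univariate kernel is supported in $[-m,m]$ is therefore computed exactly by the same network with a different filter. This includes the windowed Shannon formulas of \cite{LZ,KPT}, which also apply closer to the Nyquist rate.

The construction also shows where the economy in weights comes from. The reconstruction kernel is stored in the filter, which does not depend on $f$ and is not counted, so the weights need only locate the samples and carry their values. Comparisons with NNs, here as in \cite{NWX}, rest on this convention.

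\begin{thebibliography}{99}

\bibitem{ABMM} R.~Arora, A.~Basu, P.~Mianjy and A.~Mukherjee, Understanding deep neural networks with rectified linear units, \emph{International Conference on Learning Representations}, 2018.

\bibitem{Davis} P.~J.~Davis, \emph{Interpolation and Approximation}, Blaisdell, 1963.

\bibitem{GCU} A.~Goujon, J.~Campos and M.~Unser, Stable parametrization of continuous and piecewise-linear functions, arXiv:2203.05261, 2022.

\bibitem{HLXZ} J.~He, L.~Li, J.~Xu and C.~Zheng, ReLU deep neural networks and linear finite elements, arXiv:1807.03973, 2018.

\bibitem{HZ} W.~Huang and H.~Zhang, Sharp rates for optimal recovery of bandlimited functions from localized oversampling, arXiv:2611.11461, 2026.

\bibitem{KPT} M.~Kircheis, D.~Potts and M.~Tasche, On regularized Shannon sampling formulas with localized sampling, arXiv:2203.09973, 2022.

\bibitem{LZ} R.~Lin and H.~Zhang, Convergence analysis of the Gaussian regularized Shannon sampling formula, arXiv:1601.01363, 2016.

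\bibitem{NB} A.~M.~Neuman and J.~J.~Bramburger, Transferability of graph neural networks using graphon and sampling theories, arXiv:2307.13206, 2023.

\bibitem{NWX} A.~M.~Neuman, R.~Wang and Y.~Xie, Theoretical guarantees for the advantage of GNNs over NNs in generalizing bandlimited functions on Euclidean cubes, arXiv:2206.05904, 2022.

\bibitem{OSZ} J.~A.~A.~Opschoor, C.~Schwab and J.~Zech, Exponential ReLU DNN expression of holomorphic maps in high dimension, \emph{Constr. Approx.} 55 (2022), 537--582.

\bibitem{Qian} L.~Qian, On the regularized Whittaker--Kotel'nikov--Shannon sampling formula, \emph{Proc. Amer. Math. Soc.} 131 (2003), 1169--1176.

\bibitem{RB} R.~Radzyner and P.~T.~Bason, An error bound for Lagrange interpolation of low-pass functions, \emph{IEEE Trans. Inform. Theory} 18 (1972), 669--671.

\bibitem{TW} L.~N.~Trefethen and J.~A.~C.~Weideman, Two results on polynomial interpolation in equally spaced points, \emph{J. Approx. Theory} 65 (1991), 247--260.

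\bibitem{Yar} D.~Yarotsky, Error bounds for approximations with deep ReLU networks, \emph{Neural Networks} 94 (2017), 103--114.

\end{thebibliography}
\end{document}
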